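\documentclass[a4paper,12pt]{article}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\rank}{rk}
\DeclareMathOperator{\termrank}{rk_t}

\title{On the maximum rank of structured Toeplitz block matrices:
a proof by stable matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Rei{\ss}ig: if the
nonzero entries of the blocks that define a block lower triangular
Toeplitz matrix are distinct free parameters, then, over any field, some
choice of zeros and ones for the parameters makes both the rank and the
number of nonzeros equal to the term rank. Instead of linear programming
duality, the proof uses a stable matching, which is obtained by an
induction of a few lines.
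\end{abstract}

\section{Introduction}
\label{sec:intro}
Consider matrices $H_0,H_1,\dots$ of equal size over a field
$\mathbb{F}$, viewed as the coefficients of a formal Laurent series $H$,
and the Toeplitz block matrices
\[
T_k(H)=
\begin{pmatrix}
H_0\\
H_1 & H_0\\
\vdots & \ddots & \ddots\\
H_{k-1} & \cdots & H_1 & H_0
\end{pmatrix},
\qquad k\geq 1.
\]
In the theory of structured linear systems \cite{DCW03}, only the zero
pattern of the data is regarded as known. Accordingly, we let the
coefficients depend on $p\in\mathbb{F}^q$, subject to the
\emph{structural condition}
\begin{equation}
\label{e:structure}
\begin{minipage}{11cm}
Every entry of $H_0,\dots,H_{k-1}$ is either identically zero or a
component of $p$, and no component is used for two entries.
\end{minipage}
\end{equation}
The \emph{term rank} $\termrank T_k(H)$ is the largest rank that can be
reached if each block of $T_k(H)$ is evaluated at a parameter vector of
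its own. In particular,
\begin{equation}
\label{e:upper}
\rank T_k(H)(p)\leq\termrank T_k(H)
\quad\text{for all $p\in\mathbb{F}^q$.}
\end{equation}
Although a parameter may occur up to $k$ times in $T_k(H)$, Rei{\ss}ig
\cite{Reissig04} has shown that under condition \eqref{e:structure},
equality holds in \eqref{e:upper} for some $p\in\{0,1\}^q$ at which the
rank is also the number of nonzeros. Our aim is a simpler proof of this
theorem.

For $k=1$, the equality of maximum rank and term rank goes back to
Edmonds \cite{Edmonds67}. Poljak \cite{Poljak89} treated pencils
$H_0+s^{-1}H_1$ with $H_1$ diagonal and nonsingular in his work on ranks
of matrix powers, and Iwata and Shimizu \cite{IwataShimizu05} gave another
proof of Poljak's theorem in their study of generic pencils. Further
special cases are listed in \cite{Reissig04}. The general proof given
there converts optimal primal and dual solutions of an assignment problem
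of prescribed cardinality into a matching and a cover for $T_k(H)$. It
needs the duality theorem for that problem, the concavity of the optimal
value in the cardinality, and a lemma from parametric programming.
The shortest route previously available, as far as we know, is implicit in
the work of Kao, Lam, Sung and Ting \cite[Lemma~4.1]{KLST01} on unfolded
graphs. These are essentially the graphs of the matrices $T_k(H)$ for
which each entry of $H$ has at most one nonzero coefficient. Their argument
extends to general $H$ and avoids parametric programming. However, it still
converts both a primal and an integral dual solution, and it rests on
Egerv\'ary's duality theorem for weighted matchings \cite{Egervary31}.

The proof below uses no duality theorem, weighted or unweighted, and
solves no assignment problem. We start from any set of entries that
witnesses the term rank, pass to a stable subset, and set the parameters
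found there equal to one. That this works is seen by counting rows and
columns.

The existence of the stable subset (Lemma \ref{lemma:stable}) is not new.
It is a form of the theorem of Gale and Shapley \cite{GaleShapley62},
familiar as a statement on kernels in line graphs from the work of
Maffray \cite{Maffray92} and Galvin \cite{Galvin95}. We include the
standard inductive proof, so that nothing beyond elementary linear algebra
is assumed. The idea of combining stable matchings with a count along
oppositely ordered rows and columns is borrowed from Galvin's work on list
colouring \cite{Galvin95}, and the Gale--Shapley procedure has been applied
to assignment markets by Crawford and Knoer \cite{CrawfordKnoer81}. What
we add is the observation that the lemma, applied to a single matching of
$T_k(H)$, yields the required value of $p$ directly.

\section{Preliminaries}
\label{sec:preliminaries}
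Throughout, $k\geq1$ is fixed, and the rows and columns of the coefficients
of $H$ are indexed by finite sets $R$ and $C$. Thus $T_k(H)$ has rows
$(i,r)$ and columns $(j,c)$, with $i,j\in\{1,\dots,k\}$, $r\in R$ and
$c\in C$. A \emph{position} is a pair
\[
e=\bigl((i_e,r_e),(j_e,c_e)\bigr)
\]
of a row and a column, and we put $d_e=i_e-j_e$. The entry of $T_k(H)$ at
$e$ is $(H_{d_e})_{r_e,c_e}$ if $d_e\geq0$, and zero otherwise.

A set of positions is a \emph{matching} if no two of them lie in the same
row or in the same column of $T_k(H)$. We say that a position $m$
\emph{dominates} a position $e$ if at least one of the conditions
\begin{subequations}
\label{e:dom}
\begin{align}
r_e=r_m\quad&\text{and}\quad i_e>i_m,\label{e:dom:row}\\
c_e=c_m\quad&\text{and}\quad j_e\leq j_m\label{e:dom:col}
\end{align}
\end{subequations}
holds. Note that every position dominates itself.

\begin{lemma}
\label{lemma:stable}
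Every matching $N$ has a subset $M$ that is \emph{stable} in the following
sense:
\begin{enumerate}
\item[(i)] the maps $m\mapsto r_m$ and $m\mapsto c_m$ are injective on $M$;
\item[(ii)] every element of $N$ is dominated by some element of $M$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $|N|$. For each $r$ that occurs in $N$, select the
element $e\in N$ with $r_e=r$ for which $i_e$ is least; it is unique since
$N$ is a matching. The set of selected elements satisfies (ii). If their
indices $c_e$ are pairwise distinct, which includes the case
$N=\emptyset$, it also satisfies (i), and we are done.

Otherwise, there are selected elements $e\neq f$ with $c_e=c_f$ and
$j_e\leq j_f$. Let $M$ be a stable subset of $N\setminus\{e\}$, and let
$m\in M$ dominate $f$. Since $f$ was selected, $m$ cannot dominate it
through \eqref{e:dom:row}. Hence $c_e=c_f=c_m$ and
$j_e\leq j_f\leq j_m$. So $m$ dominates $e$ as well, and $M$ is a stable
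subset of $N$.
\end{proof}

\section{Results}
\label{sec:results}
A parameter at position $m$ occurs $k-d_m$ times in $T_k(H)$. The point of
definition \eqref{e:dom} is that the positions dominated by $m$ fill
exactly that many rows and columns.

\begin{proposition}
\label{prop:count}
If $M$ is a stable subset of a matching $N$, then
\[
|N|\leq\sum_{m\in M}(k-d_m).
\]
\end{proposition}
\begin{proof}
A position dominated by $m$ lies in one of the $k-i_m$ rows $(i,r_m)$ with
$i>i_m$, or in one of the $j_m$ columns $(j,c_m)$ with $j\leq j_m$. Each
of these $k-d_m$ rows and columns contains at most one element of $N$.
The claim now follows from (ii).
\end{proof}

\begin{theorem}[Rei{\ss}ig \cite{Reissig04}]
\label{theorem:main}
Let $\mathbb{F}$ be any field and $k\geq1$. Suppose that the coefficients
of $H$ depend on $p\in\mathbb{F}^q$ as in \eqref{e:structure}. Then
\[
\max_{p\in\mathbb{F}^q}\,\rank T_k(H)(p)=\termrank T_k(H).
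\]
Furthermore, there is a maximizer $p\in\{0,1\}^q$ for which $T_k(H)(p)$
has exactly $\termrank T_k(H)$ nonzero entries.
\end{theorem}
\begin{proof}
If the blocks of $T_k(H)$ are evaluated at suitable separate parameter
vectors, some minor of order $\termrank T_k(H)$ is nonzero. A nonzero term
in the expansion of that minor gives a matching $N$ with
$|N|=\termrank T_k(H)$, each position of which carries a parameter.

Let $M$ be a stable subset of $N$ (Lemma \ref{lemma:stable}). Define $p$
by setting the parameters at the positions in $M$ to $1$ and all other
parameters to $0$. By \eqref{e:structure}, the nonzeros of $T_k(H)(p)$ are
located precisely at
\[
\bigl((j+d_m,r_m),(j,c_m)\bigr),\qquad m\in M,\quad 1\leq j\leq k-d_m.
\]
By (i), no two of these share a row or a column, so the rank of
$T_k(H)(p)$ is the number of its nonzeros. Proposition \ref{prop:count}
gives
\[
\rank T_k(H)(p)=\sum_{m\in M}(k-d_m)\geq|N|=\termrank T_k(H),
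\]
and \eqref{e:upper} completes the proof.
\end{proof}

\section{Conclusions}
Rei{\ss}ig's theorem, including its assertion on parameter values in
$\{0,1\}$ and on the number of nonzeros, has been obtained over an arbitrary
field from one induction and one count. Neither the theorems of K\"onig and
Egerv\'ary nor the case $k=1$ has been used.

The argument is constructive. Given a maximum matching among the nonzero
positions of $T_k(H)$, one deletes elements as in the proof of Lemma
\ref{lemma:stable} until the selected elements have distinct indices $c_e$.
The parameters at the selected positions are then the ones to be set
to~$1$.

\small
\begin{thebibliography}{99}

\bibitem{DCW03}
J.-M. Dion, C.~Commault, and J.~van der Woude.
Generic properties and control of linear structured systems: a survey.
\emph{Automatica}, 39:1125--1144, 2003.

\bibitem{Reissig04}
G.~Rei{\ss}ig.
On the maximum rank of Toeplitz block matrices of blocks of a given
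pattern.
In \emph{Proc. 16th Intl. Symp. on Math. Th. of Networks and Systems
(MTNS)}, Leuven, 2004. arXiv:1305.4277.

\bibitem{Edmonds67}
J.~Edmonds.
Systems of distinct representatives and linear algebra.
\emph{J. Res. Nat. Bur. Standards Sect. B}, 71B:241--245, 1967.

\bibitem{Poljak89}
S.~Poljak.
Maximum rank of powers of a matrix of a given pattern.
\emph{Proc. Amer. Math. Soc.}, 106:1137--1144, 1989.

\bibitem{IwataShimizu05}
S.~Iwata and R.~Shimizu.
Combinatorial analysis of generic matrix pencils.
In \emph{Integer Programming and Combinatorial Optimization}, Lecture
Notes in Comput. Sci. 3509, pages 335--348. Springer, 2005.

\bibitem{KLST01}
M.-Y. Kao, T.-W. Lam, W.-K. Sung, and H.-F. Ting.
A decomposition theorem for maximum weight bipartite matchings.
\emph{SIAM J. Comput.}, 31:18--26, 2001. arXiv:cs/0011015.

\bibitem{Egervary31}
J.~Egerv\'ary.
Matrixok kombinatorius tulajdons\'agair\'ol.
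\emph{Mat. Fiz. Lapok}, 38:16--28, 1931.

\bibitem{GaleShapley62}
D.~Gale and L.~S. Shapley.
College admissions and the stability of marriage.
\emph{Amer. Math. Monthly}, 69:9--15, 1962.

\bibitem{Maffray92}
F.~Maffray.
Kernels in perfect line-graphs.
\emph{J. Combin. Theory Ser. B}, 55:1--8, 1992.

\bibitem{Galvin95}
F.~Galvin.
The list chromatic index of a bipartite multigraph.
\emph{J. Combin. Theory Ser. B}, 63:153--158, 1995.

\bibitem{CrawfordKnoer81}
V.~P. Crawford and E.~M. Knoer.
Job matching with heterogeneous firms and workers.
\emph{Econometrica}, 49:437--450, 1981.

\end{thebibliography}
\end{document}
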